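# A SQUARE-ROOT CONDITION FOR HALPERN TYPE SEQUENCES WITH CESÀRO MEANS OF ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space, with constants $k_n$ and with a fixed point. Let $\varepsilon_n$ be the least nonincreasing majorant of the Cesàro means of $k_n-1$. For parameters $\alpha_n\to0$ satisfying a regularity condition that admits $\alpha_n=1/(n+1)$, we prove that the Halpern iteration with Cesàro means converges strongly if $\varepsilon_n=o(\sqrt{\alpha_n})$. Earlier conditions are essentially of order $\alpha_n$. An example shows that $o$ cannot in general be replaced by $O$. Under the same assumptions on $T$ and $\alpha_n$, the two-step sequence of Chang, Cho and Zhou, with second parameter $\beta_n$, converges strongly if $\varepsilon_n(\varepsilon_n+1-\beta_n)=o(\alpha_n)$. Nothing is assumed about the iterates.

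*Mathematics Subject Classification.* 47H09, 47J26.

*Key words and phrases.* Asymptotically nonexpansive mapping, Halpern iteration, Cesàro mean, strong convergence.

In what follows, $H$ is a real Hilbert space, $D$ is a nonempty closed convex subset of $H$, and $F(T)$ is the fixed point set of a mapping $T:D\to D$. For numbers or vectors $a_0,\dots,a_n$ we write
$$\operatorname*{av}_{t\le n}a_t=\frac1{n+1}\sum_{t=0}^na_t,\qquad 
\operatorname*{Var}_{t\le n}a_t=\operatorname*{av}_{t\le n}\Big\|a_t-\operatorname*{av}_{j\le n}a_j\Big\|^2=\frac1{(n+1)^2}\sum_{t<t'}\|a_t-a_{t'}\|^2 .$$

**Definition 1.** ([2]) We call $T$ *asymptotically nonexpansive* if $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in D$ and $n\ge1$, where $1\le k_n\to1$. We then put $k_0=1$, $L=\sup_nk_n$ and
$$A_ny=\operatorname*{av}_{t\le n}T^ty,\qquad e_n=\operatorname*{av}_{t\le n}k_t,\qquad \varepsilon_n=\sup_{i\ge n}(e_i-1).$$

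For nonexpansive $T$, the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ goes back to Halpern [3]. Its basic control conditions are
$$\alpha_n\to0,\tag{C1}$$
$$\sum_{n=0}^\infty\alpha_n=\infty.\tag{C2}$$
Lions [4] and Wittmann [8] proved strong convergence under additional regularity conditions on $\{\alpha_n\}$.

We study the version with Cesàro means that Chang, Cho and Zhou considered in [1]. Given $u,x_0\in D$, $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$, let
$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)A_nx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)A_ny_n,\qquad n\ge0.\end{cases}\tag{1}$$
The choice $\beta_n=1$ gives
$$x_{n+1}=\alpha_nu+(1-\alpha_n)A_nx_n,\qquad n\ge0.\tag{2}$$
The closest earlier results, all assuming $F(T)\neq\emptyset$, are these.

(I) Shimizu and Takahashi [5] proved that (2) converges strongly under (C1) and (C2) when $T$ is nonexpansive and the space is a Hilbert space.

(II) Shioji and Takahashi [7] treated (2) for asymptotically nonexpansive $T$ in uniformly convex spaces with uniformly Gâteaux differentiable norm; see [6] for semigroups in Hilbert spaces. Besides (C1) and (C2), they require
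$$\sum_{n=0}^\infty\big((1-\alpha_n)e_n^2-1\big)_+<\infty.\tag{3}$$
The commonly used condition $e_n-1=o(\alpha_n)$ is a special case of (3). For $\alpha_n=1/(n+1)$, condition (3) forces $\sum_j(k_j-1)\le\frac12$.

(III) Theorem 6 of [1] treats (1) in Banach spaces with uniformly Gâteaux differentiable norm. It gives convergence if (C2) holds, an auxiliary implicit sequence converges to a fixed point, $\|x_n-Tx_n\|\to0$, $\{y_n\}$ is bounded, and $\sum_n(e_n-1)<\infty$. Since $e_n-1\ge(k_j-1)/(n+1)$ for $n\ge j$, the last condition holds only if every $k_j$ equals $1$.

In (II), the contraction factor $1-\alpha_n$ compensates at each step for the Lipschitz constant $e_n$ of $A_n$. We know of no result for (1) or (2), even in Hilbert spaces, that allows $e_n-1$ to be of larger order than $\alpha_n$. Our aim is to show that in Hilbert spaces the threshold for (2) is $\sqrt{\alpha_n}$. We assume (C1) and the existence of $\kappa\in(0,1]$ such that, for all large $m$,
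$$\kappa\alpha_m\le\alpha_n\le\alpha_m/\kappa\qquad\text{whenever } m\le n\le m+\kappa/\alpha_m.\tag{C3}$$
Theorem 5 is the convergence theorem, and Theorem 8 shows its sharpness.

We need three lemmas. From now on $T$ is asymptotically nonexpansive. Unless stated otherwise, $C$ denotes positive constants depending only on $L$. Put
$$S_n(y)=\operatorname*{av}_{t\le n}\|T^ty-y\|^2,\qquad V_n(y)=\operatorname*{Var}_{t\le n}T^ty=S_n(y)-\|A_ny-y\|^2 .$$
We shall use the identity
$$\frac1h\|y-(1-h)v\|^2+(1-h)\|v\|^2=\|y\|^2+\frac{1-h}h\|y-v\|^2,\qquad 0<h<1.\tag{4}$$
The first lemma is well known (cf. [2]); we include its short proof.

**Lemma 2.** (a) *If $0\in F(T)$, $y\in D$ and $0<h<1$, then*
$$\|T^t((1-h)y)-(1-h)T^ty\|^2\le h\big(k_t^2\|y\|^2-\|T^ty\|^2\big).$$
(b) *$F(T)$ is closed and convex. If $y_i\in D$, $y_i\rightharpoonup y$ and $\|y_i-Ty_i\|\to0$, then $y\in F(T)$.*

*Proof.* For (a), apply (4) to the points $T^t((1-h)y)$ and $T^ty$, and use the Lipschitz bound for $T^t$.

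By continuity, $F(T)$ is closed and contains every $y$ with $T^ty\to y$. Convexity therefore follows from (a) after a translation. For the last assertion, let $\rho=\limsup_i\|y_i-y\|^2$. Since $\|y_i-T^ty_i\|\to0$ for each $t$,
$$\rho+\|y-T^ty\|^2=\limsup_i\|y_i-T^ty\|^2\le k_t^2\rho .$$
Hence $T^ty\to y$. □

The exact constant $4$ in part (c) of the next lemma is essential for us.

**Lemma 3.** *Let $x,y\in D$, $n\ge1$ and $p=y-A_nx$. Then:*

(a) *$\|T^jy-y\|^2\le CS_n(y)$ for $0\le j\le2n$;*

(b) *$S_{n+1}(y)\le C(V_n(x)+\|p\|^2)$;*

(c) *$S_{n+1}(y)\le4V_n(x)+C(\varepsilon_n+1/n)S_n(x)+C\|p\|^2$.*

*Proof.* Put $\delta_j=\|T^jy-y\|$. Then $\delta_j\le\delta_t+L\delta_{|j-t|}$ for all $j,t$. For $j\le n$, averaging over $t\le n$ gives $\delta_j\le(1+2L)\operatorname{av}_{t\le n}\delta_t$. For $n<j\le2n$, take $t=n$. This proves (a).

Put $\rho_i=\|y-T^ix\|$, so that $\operatorname{av}_{i\le n}\rho_i^2=V_n(x)+\|p\|^2$. For $1\le t\le n$ and $i=\lfloor(n-t)/2\rfloor$ we have $\delta_t\le k_t\rho_i+\rho_{i+t}$. Thus
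$$\delta_t^2\le2\rho^2_{\lfloor(n-t)/2\rfloor}+2\rho^2_{\lfloor(n+t)/2\rfloor}+2(k_t^2-1)\rho^2_{\lfloor(n-t)/2\rfloor}.$$
Each index in $\{0,\dots,n\}$ occurs at most twice among the numbers $\lfloor(n\pm t)/2\rfloor$, $1\le t\le n$. Hence $S_n(y)\le C(V_n(x)+\|p\|^2)$. By (a), $\delta_{n+1}^2$ has a bound of the same form, and (b) follows.

By (a) applied to $x$, we have $\rho_i^2\le C(S_n(x)+\|p\|^2)$ for $i\le n$. Summing the displayed inequality gives
$$(n+2)S_{n+1}(y)\le4(n+1)(V_n(x)+\|p\|^2)+C\Big(1+\sum_{t\le n}(k_t^2-1)\Big)(S_n(x)+\|p\|^2).$$
This implies (c). □

If $0\in F(T)$, then
$$\|A_ny\|^2-\|y\|^2+V_n(y)=\operatorname*{av}_{t\le n}\|T^ty\|^2-\|y\|^2\le2L\varepsilon_n\|y\|^2.\tag{5}$$
This controls the growth of the norm over $o(1/\varepsilon_n)$ steps. The next lemma, which is the main tool, controls it over much longer intervals.

**Lemma 4.** *There are $\eta_0\in(0,1)$ and $K>0$, depending only on $L$, with the following property. Suppose that $0\in F(T)$, $1\le m<N\le2m$, $0<\lambda\le\eta\le\eta_0$ and*
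$$\lambda^2m\ge1,\qquad\varepsilon_m\le\eta\lambda,\qquad\varepsilon_m\lambda(N-m)\le\eta.\tag{6}$$
*Let $x_m,\dots,x_N$ be any points of $D$ of norm at most $R$, and put $p_n=x_{n+1}-A_nx_n$. Then*
$$\sum_{n=m}^{N-1}\Big(\|A_nx_n\|^2-\|x_n\|^2+\tfrac12V_n(x_n)\Big)\le K\Big(\eta R^2+\frac{S_m(x_m)}{\eta\lambda^2}+\frac1{\lambda^2}\sum_{n=m}^{N-1}\|p_n\|^2\Big).$$

*Proof.* We compare $x_n$ with orbits starting from a slightly shrunken copy of the polygon $x_m,\dots,x_N$. The one-step Lipschitz excess will then act only on short distances.

Write $S_n=S_n(x_n)$, $V_n=V_n(x_n)$, $d_n=\|x_{n+1}-x_n\|$ and $d_{m-1}=0$. Let $\mathcal S,\mathcal V,\mathcal P,\Delta$ be the sums of $S_n,V_n,\|p_n\|^2,d_n^2$, respectively, over $m\le n<N$. Put $\varepsilon=\max\{\varepsilon_m,1/m\}$. Then (6) also holds with $\varepsilon$ in place of $\varepsilon_m$.

We may assume that $k_j=\max\{1,\operatorname{Lip}T^j\}$. Then $\sqrt{k_r}\le\sqrt{k_jk_{r-j}}\le(k_j+k_{r-j})/2$ for $j\le r$, and averaging gives $k_r\le e_r^2$. Therefore
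$$\sum_{j\le2m}(k_j^2-1)\le C\varepsilon m,\qquad k_r^2-1\le C\varepsilon\quad(r\ge m).\tag{7}$$

Let $h=B\lambda$ and $\mu=(1-h)/h$, where $B\ge1$ will be chosen in Step 5 in terms of $L$. The constants $C$ do not depend on $B$. We take $\eta_0$ small in terms of $L$ and $B$; in particular $h\le\frac12$ and $\lambda\le\frac14$.

*Step 1: the comparison points.* Put
$$b_m=3m,\qquad b_{n+1}=b_n+n+1,\qquad I_n=\{b_n-n,\dots,b_n\}.$$
Define $X(a)$ for integers $a\le b_N$ as follows: $X(a)=x_m$ for $a\le b_m$, $X(b_n)=x_n$, and $X$ is affine between consecutive $b_n$. Thus
$$g(a):=\|X(a+1)-X(a)\|^2=\frac{d_i^2}{(i+1)^2}\qquad(b_i\le a<b_{i+1}),$$
and $g(a)=0$ for $a<b_m$. For integers $s\ge0$ and $2m\le\tau\le b_N$, let
$$r(s,\tau)=\Big\lfloor\frac{\min\{s,\tau\}}2\Big\rfloor,\qquad v_s(\tau)=\frac1{1-h}\,T^{r(s,\tau)}\big((1-h)X(\tau-s)\big).$$
We use the probability weights $w_s=(1-q)q^s$, where $q=e^{-\lambda/m}$. Note that $w_s\le\lambda/m$. Splitting the sums at $s=2m$ and using (7), we get
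$$\sum_sw_s(k_{r(s,\tau)}^2-1)\le C\varepsilon,\qquad\sum_sw_s(k_{\lfloor s/2\rfloor}^2-1)\le C\varepsilon.\tag{8}$$

Define
$$\Phi(y,\tau)=\sum_sw_s\Big[\frac1h\|y-(1-h)v_s(\tau)\|^2+(1-h)\|X(\tau-s)\|^2\Big],$$
$$\Psi(y,\tau)=\mu\sum_sw_s\|y-v_s(\tau)\|^2,\qquad G(\tau)=(1-h)\sum_sw_s\big(\|X(\tau-s)\|^2-\|v_s(\tau)\|^2\big).$$
By (4) and (8),
$$\Phi(y,\tau)=\|y\|^2+\Psi(y,\tau)+G(\tau),\qquad G(\tau)\ge-C\varepsilon R^2.\tag{9}$$
Let $\Phi_n$ and $\Psi_n$ be the averages of $\Phi(x_n,\tau)$ and $\Psi(x_n,\tau)$ over $\tau\in I_n$, and put
$$\omega_n^2=\sum_sw_s\big[(\operatorname{diam}v_s(I_n))^2+(\operatorname{diam}X(I_n-s))^2\big].$$
For $\tau,\tau'\in I_n$, the triangle and Cauchy–Schwarz inequalities give
$$\tfrac12\Psi_n-\mu\omega_n^2\le\Psi(x_n,\tau)\le2\Psi_n+2\mu\omega_n^2,\qquad|G(\tau)-G(\tau')|\le CR\omega_n.\tag{10}$$

Put $x^*=(1-h)x_m$ and $\ell=\max_{j\le2m}\|T^jx^*-x^*\|$. On the block $I_n$ there are two kinds of indices $s$.

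(i) If $s\le b_n-n$, then $r(s,\tau)=\lfloor s/2\rfloor$ on $I_n$, so
$$\|v_s(\tau)-v_s(\tau')\|\le k_{\lfloor s/2\rfloor}\|X(\tau-s)-X(\tau'-s)\|\qquad(\tau,\tau'\in I_n).$$

(ii) If $s>b_n-n$, then $\tau-s<n\le b_m$ on $I_n$. Thus $X(\tau-s)=x_m$ and $\operatorname{diam}v_s(I_n)\le2L\ell$. Since $b_n-n\ge m(n-m)$, these indices have total weight at most $e^{-\lambda(n-m)}$.

For fixed $s$, different sets $I_n-s$ have at most an endpoint in common. Hence
$$\sum_{n=m}^N(\operatorname{diam}X(I_n-s))^2\le2m\sum_ag(a)\le2\Delta.\tag{11}$$
Together with (i) and (ii), this yields
$$\sum_{n=m}^N\omega_n^2\le C(\Delta+\ell^2/\lambda).\tag{12}$$

*Step 2: applying $T^t$.* Let $m\le n<N$, $0\le t\le n$ and $\tau=b_n-t$. Put $\sigma_n=S_n+d_{n-1}^2+d_n^2$. We split the sum defining $\Phi(T^tx_n,b_n+t)$ at $s=2t$.

If $s=s'+2t$ with $s'\ge0$, then
$$w_s=q^{2t}w_{s'},\qquad X(b_n+t-s)=X(\tau-s'),\qquad(1-h)v_s(b_n+t)=T^t\big((1-h)v_{s'}(\tau)\big).$$
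Also, $h^{-1}\|y-(1-h)v\|^2\le2h\|y\|^2+2\mu\|y-v\|^2$ for all $y,v$. So these terms contribute at most
$$q^{2t}\Phi(x_n,\tau)+2(k_t^2-1)\big(hR^2+\Psi(x_n,\tau)\big).$$

If $s<2t$, put $r=\lfloor s/2\rfloor=r(s,b_n+t)$, $y=T^{t-r}x_n$ and $\xi=X(b_n+t-s)$. Then $\|\xi-x_n\|\le d_{n-1}+d_n$. By the Lipschitz bound for $T^r$, (4) and Lemma 3(a), the corresponding bracket in $\Phi$ is at most
$$k_r^2\big(\|y\|^2+\mu\|y-\xi\|^2\big)\le k_r^2k_{t-r}^2\|x_n\|^2+C\mu\sigma_n.$$
These terms have total weight $1-q^{2t}\le4\lambda$. By (7) and $w_s\le\lambda/m$, they contribute at most
$$(1-q^{2t})\|x_n\|^2+C\lambda(\varepsilon R^2+\mu\sigma_n).$$

Adding the two contributions and using (9), we obtain
$$\begin{aligned}\Phi(T^tx_n,b_n+t)\le{}&\Phi(x_n,\tau)-(1-q^{2t})\Psi(x_n,\tau)\\&+2(k_t^2-1)\big(hR^2+\Psi(x_n,\tau)\big)+C\lambda(\varepsilon R^2+\mu\sigma_n).\end{aligned}$$
As $t$ runs from $0$ to $n$, $\tau$ runs through $I_n$. Moreover,
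$$\operatorname*{av}_{t\le n}(1-q^{2t})\ge\operatorname*{av}_{t\le n}\frac{t\lambda}m\ge\frac\lambda2,\qquad\operatorname*{av}_{t\le n}(k_t^2-1)\le C\varepsilon\le C\eta\lambda.$$
For small $\eta_0$, (10) now gives
$$\operatorname*{av}_{t\le n}\Phi(T^tx_n,b_n+t)\le\Phi_n-\frac\lambda8\Psi_n+C\varepsilon hR^2+C\lambda\mu(\sigma_n+\omega_n^2).\tag{13}$$

*Step 3: passing to $x_{n+1}$.* For vectors $y_t,v_t$ with means $\bar y,\bar v$,
$$\begin{aligned}\operatorname{av}\|\bar y-v_t\|^2-\operatorname{av}\|y_t-v_t\|^2&=2\operatorname{av}\langle y_t-\bar y,v_t-\bar v\rangle-\operatorname{Var}y_t\\&\le2\operatorname{Var}v_t-\tfrac12\operatorname{Var}y_t.\end{aligned}$$
Put $W_n=\sum_sw_s\operatorname{Var}_{t\le n}v_s(b_n+t)$. By (9),
$$\operatorname*{av}_{t\le n}\Phi(A_nx_n,b_n+t)\le\operatorname*{av}_{t\le n}\Phi(T^tx_n,b_n+t)-V_n+\frac\mu2(4W_n-V_n).\tag{14}$$

Let $\Gamma_n=\|x_{n+1}\|^2-\|A_nx_n\|^2$. From $\|x_{n+1}-v\|^2\le\|A_nx_n-v\|^2+2\langle p_n,x_{n+1}-v\rangle$ we get, for every $\tau$,
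$$\Phi(x_{n+1},\tau)\le\Phi(A_nx_n,\tau)+\Gamma_n+\frac\lambda{32}\Psi(x_{n+1},\tau)+\frac{32\mu}\lambda\|p_n\|^2.$$
The block $I_{n+1}$ consists of $b_n,\dots,b_n+n$ and one further point. Therefore $\operatorname{av}_{t\le n}\Psi(x_{n+1},b_n+t)\le2\Psi_{n+1}$. By (9) and (10), we also have
$$\begin{aligned}\Phi_{n+1}-\operatorname*{av}_{t\le n}\Phi(x_{n+1},b_n+t)&\le\frac Cm\big(\Psi_{n+1}+\mu\omega_{n+1}^2+R\omega_{n+1}\big)\\&\le\frac\lambda{16}\Psi_{n+1}+C\lambda\mu\omega_{n+1}^2+C\varepsilon hR^2.\end{aligned}$$
Here we used $1/m\le\min\{\varepsilon,\lambda^2\}$ and $R\omega\le hR^2+2\mu\omega^2$. Combining these estimates with (13) and (14) gives
$$\begin{aligned}\Phi_{n+1}-\frac\lambda8\Psi_{n+1}\le{}&\Phi_n-\frac\lambda8\Psi_n+\Gamma_n-V_n+\frac\mu2(4W_n-V_n)\\&+C\varepsilon hR^2+C\lambda\mu(\sigma_n+\omega_n^2+\omega_{n+1}^2)+\frac{C\mu}\lambda\|p_n\|^2.\end{aligned}\tag{15}$$

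*Step 4: cancellation of the variances.* We prove that
$$4\sum_{n=m}^{N-1}W_n-\mathcal V\le C\Big(\lambda\mathcal S+S_m+\frac{\mathcal P+\ell^2}\lambda\Big).\tag{16}$$
By the pairwise formula for the variance and the Cauchy–Schwarz inequality,
$$\operatorname*{Var}_{t\le n}X(b_n+t-s)\le\sum_{j=0}^{n-1}\pi_j\,g(b_n+j-s),\qquad\pi_j=\frac1{(n+1)^2}\sum_{0\le t\le j<t'\le n}(t'-t).$$
Here $\sum_j\pi_j=\operatorname{Var}_{t\le n}t\le(n+1)^2/12$. If $a=b_n+j-s$, then $w_s\le(\lambda/m)q^{b_n-a}$. Hence
$$\sum_sw_s\operatorname*{Var}_{t\le n}X(b_n+t-s)\le\frac{(n+1)^2}{12}\,\frac\lambda m\sum_{a<b_{n+1}}q^{b_n-a}g(a).$$
For $i\le n$ and $b_i\le a<b_{i+1}$ we have $b_n-a\ge(n-i-1)(i+1)$. Sum the last inequality over $n$, and put $\rho=\lambda(i+1)/m\in[\lambda,2\lambda]$. The coefficient of $d_i^2$ is then at most
$$\frac{\rho e^\rho}{12}\sum_{j=0}^\infty\Big(1+\frac jm\Big)^2e^{-\rho j}\le\frac1{12}\Big(1+C\lambda+\frac C{\lambda m}+\frac C{(\lambda m)^2}\Big)\le\frac{1+C\lambda}{12}.$$

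Now apply (i) and (ii) on $I_{n+1}$. By (8) and (11), the terms with the factor $k_{\lfloor s/2\rfloor}^2-1$ contribute at most $C\varepsilon\Delta$. The indices of type (ii) contribute at most $C\ell^2/\lambda$. Thus
$$4\sum_{n=m}^{N-1}W_n\le\frac{1+C\lambda}3\Delta+\frac{C\ell^2}\lambda.$$
Lemma 3(c) gives $\mathcal S\le S_m+4\mathcal V+C\varepsilon\mathcal S+C\mathcal P$. Since $\|A_nx_n-x_n\|^2=S_n-V_n$,
$$\Delta\le(1+\lambda)(\mathcal S-\mathcal V)+\frac{2\mathcal P}\lambda\le3\mathcal V+C\Big(\lambda\mathcal S+S_m+\frac{\mathcal P}\lambda\Big).$$
As $\mathcal V\le\mathcal S$, (16) follows.

*Step 5: summation.* By (9), $\Phi_N-\frac\lambda8\Psi_N\ge\|x_N\|^2-C\varepsilon R^2$. On $I_m$ we have $X(\tau-s)=x_m$ and $r(s,\tau)\le2m$, so
$$\Phi_m\le\frac{(h\|x_m\|+\ell)^2}h+(1-h)\|x_m\|^2\le\|x_m\|^2+2R\ell+2\mu\ell^2.$$
Furthermore, $\Delta\le2(\mathcal S+\mathcal P)$, and $\mathcal S\le S_m+C(\mathcal V+\mathcal P)$ by Lemma 3(b). Summing (15) and using (12) and (16), we find $C_1\ge1$, depending only on $L$, such that
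$$\begin{aligned}\sum_{n=m}^{N-1}&\big(\|A_nx_n\|^2-\|x_n\|^2\big)+(1-C_1\lambda\mu)\mathcal V\\&\le C\varepsilon\big(1+h(N-m)\big)R^2+2R\ell+\frac{C\mu}\lambda(S_m+\mathcal P+\ell^2).\end{aligned}$$
Choose $B=2C_1$. Then $C_1\lambda\mu\le\frac12$ and $\mu/\lambda\le\lambda^{-2}$. By (6), the first term on the right is at most $CB\eta R^2$. Also $2R\ell\le\eta R^2+\ell^2/\lambda^2$.

It remains to estimate $\ell$. Lemmas 3(a) and 2(a), together with $\|x_m\|^2-\|T^tx_m\|^2\le2R\|T^tx_m-x_m\|$, give
$$\ell^2\le CS_m(x^*)\le C\big(S_m+h\varepsilon R^2+hR\sqrt{S_m}\big).$$
Hence $\ell^2/\lambda^2\le CB\big(\eta R^2+S_m/(\eta\lambda^2)\big)$, and the lemma follows. □

We can now prove the main theorem.

**Theorem 5.** *Let $D$ be a nonempty closed convex subset of a real Hilbert space, and let $T:D\to D$ be asymptotically nonexpansive with $F(T)\ne\emptyset$. Let $\{\alpha_n\}\subset(0,1]$ satisfy* (C1) *and* (C3)*, let $\{\beta_n\}\subset[0,1]$, and suppose that*
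$$\varepsilon_n(\varepsilon_n+1-\beta_n)=o(\alpha_n).\tag{17}$$
*Then, for all $u,x_0\in D$, the sequences $\{x_n\}$ and $\{y_n\}$ in* (1) *converge strongly to the point of $F(T)$ nearest to $u$.*

*Proof.* The nearest point exists by Lemma 2(b), and after a translation we may assume that it is $0$. In this proof $C$ may also depend on $\|u\|$ and $\kappa$.

*One-step estimates.* Put $S_n=S_n(y_n)$, $V_n=V_n(y_n)$, $p_n=y_{n+1}-A_ny_n$ and
$$a_n=\|x_{n+1}-A_ny_n\|\le C\alpha_n(1+\|y_n\|).$$
Lemma 3(b) gives $S_{n+1}(x_{n+1})\le C(V_n+a_n^2)$. Also $\|y_{n+1}-x_{n+1}\|^2\le(1-\beta_{n+1})^2S_{n+1}(x_{n+1})$. Using Lemma 3(b) once more, we obtain
$$\|p_n\|^2\le C\big((1-\beta_{n+1})^2V_n+a_n^2\big),\qquad S_{n+1}\le C(V_n+a_n^2).\tag{18}$$

Fix $\zeta\in(0,1]$. There is $C_\zeta$ such that
$$2\langle u,y\rangle\le\|y\|^2+\zeta+C_\zeta\|y-Ty\|^2,\qquad y\in D.$$
Otherwise there would be a bounded sequence $z_i\in D$ with $\|z_i-Tz_i\|\to0$ and $2\langle u,z_i\rangle\ge\zeta$. By Lemma 2(b), a weak cluster point $z$ would lie in $F(T)$ and satisfy $\langle u,z\rangle>0$. This is impossible, since $0$ is the nearest point to $u$.

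For large $n$ we have $\alpha_n\le\frac12$ and $x_{n+1}-A_ny_n=\frac{\alpha_n}{1-\alpha_n}(u-x_{n+1})$. Hence, by Lemma 3(a),
$$\begin{aligned}\|x_{n+1}\|^2-\|A_ny_n\|^2&\le\frac{2\alpha_n}{1-\alpha_n}\langle u-x_{n+1},x_{n+1}\rangle\\&\le-\alpha_n\|x_{n+1}\|^2+2\zeta\alpha_n+CC_\zeta\alpha_n(V_n+a_n^2).\end{aligned}$$
By (17) and (C3),
$$\|y_{n+1}\|\le\big(1+(1-\beta_{n+1})\varepsilon_{n+1}\big)\|x_{n+1}\|=(1+o(\alpha_n))\|x_{n+1}\|.$$
Thus, for all large $n$,
$$\Big(1+\frac{\alpha_n}2\Big)\|y_{n+1}\|^2\le\|A_ny_n\|^2+2\zeta\alpha_n+\frac18(V_n+a_n^2).\tag{19}$$

*Estimates on an interval.* We first note that $n\alpha_n\ge\kappa^3/2$ for large $n$. Indeed, start from a large $n_0$ and put $n_{j+1}=n_j+\lfloor\kappa/\alpha_{n_j}\rfloor$. If $n_{j+1}\le n\le n_{j+2}$, then $\alpha_n\ge\kappa^2\alpha_{n_j}$ and $n\ge\kappa/(2\alpha_{n_j})$.

Let $m$ be large, $M=\lfloor\kappa^3/(4\alpha_m)\rfloor$ and $J=\{m,\dots,m+2M\}$. Then
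$$2M\le m,\qquad\frac{\kappa^4}8\le M\alpha_n\le\frac14\quad(n\in J).$$
Put
$$R=\max_{n\in J}\|y_n\|,\qquad\gamma=\sqrt{\alpha_m}+\max_{n\in J}(1-\beta_n),\qquad\eta=\Big(\frac{\varepsilon_m\gamma}{\alpha_m}+\frac1m\Big)^{1/3}.$$
Since $(n+1)(e_n-1)$ is nondecreasing, $\varepsilon_m\le2\varepsilon_n$ for $m\le n\le2m$. So (17) and (C3) imply that $\eta\to0$ as $m\to\infty$. We also have $\sum_{n\in J}a_n^2\le C\alpha_m(1+R^2)$.

We claim that, for large $m$ and all $m<N\le m+2M$,
$$\sum_{n=m}^{N-1}\Big(\|A_ny_n\|^2-\|y_n\|^2+\tfrac14V_n\Big)\le C\eta\Big(1+R^2+\frac{S_m}{\alpha_m}\Big).\tag{20}$$
If $\gamma>\eta^2$, then $\varepsilon_m\le\eta\alpha_m$, and (20) follows from (5).

If $\gamma\le\eta^2$, put $\lambda=\gamma/\eta\le\eta$. Then
$$\lambda^2m\ge\frac{m\alpha_m}{\eta^2}\ge1,\qquad\varepsilon_m\le\frac{\eta^3\alpha_m}\gamma\le\eta\lambda,\qquad\varepsilon_m\lambda(N-m)\le2M\eta^2\alpha_m\le\eta.$$
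So Lemma 4 applies to $y_m,\dots,y_N$. We have $S_m/(\eta\lambda^2)\le\eta S_m/\alpha_m$ and, by (18),
$$\frac1{\lambda^2}\sum_{n=m}^{N-1}\|p_n\|^2\le C\eta^2\Big(1+R^2+\sum_{n=m}^{N-1}V_n\Big).$$
For large $m$ the last sum is absorbed by the left side of Lemma 4. This proves (20).

Below, $\delta_m$ denotes quantities that tend to $0$ and do not depend on $N$. Sum (19), add (20), and use the second inequality in (18). We obtain $c_1\in(0,1]$, independent of $m$ and $\zeta$, such that
$$\|y_N\|^2+c_1\sum_{n=m+1}^N\big(\alpha_n\|y_n\|^2+S_n\big)\le\|y_m\|^2+\zeta+\delta_m\Big(1+R^2+\frac{S_m}{\alpha_m}\Big).$$
Put
$$c=\frac{c_1\kappa^4}8,\qquad E_n=\|y_n\|^2+\frac{c^2S_n}{2\alpha_n}.$$
Taking the maximum over $N$ shows that $R^2\le C(1+E_m)$ for large $m$. Consequently, for large $m$ and $m<N\le m+2M$,
$$\|y_N\|^2+c_1\sum_{n=m+1}^N\big(\alpha_n\|y_n\|^2+S_n\big)\le Y_m:=(1+\delta_m)E_m+2\zeta.\tag{21}$$

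*Conclusion.* By (21) with $N=m+2M$, there is an index $N\in(m+M,m+2M]$ with $c_1MS_N\le Y_m$. For this index, $S_N/\alpha_N\le Y_m/c$.

Let $m'$ minimize $E_n$ over $m<n\le m+2M$. The terms with $m<n\le m+M$ contribute at least $cE_{m'}$ to the left side of (21). Therefore
$$(1+c)E_{m'}\le E_N+cE_{m'}\le\Big(1+\frac c2\Big)Y_m.$$
With $\rho=(1+3c/4)/(1+c)<1$, this gives $E_{m'}\le\rho E_m+2\zeta$ for large $m$.

Iterating $m\mapsto m'$, we obtain $m_0<m_1<\cdots$ with $\limsup_iE_{m_i}\le2\zeta/(1-\rho)$. By (21), $\|y_n\|^2\le Y_{m_i}$ for $m_i<n\le m_{i+1}$. Thus
$$\limsup_{n\to\infty}\|y_n\|^2\le\frac{2\zeta}{1-\rho}+2\zeta.$$
Since $\rho$ does not depend on $\zeta$, we conclude that $y_n\to0$. Finally, $\|x_{n+1}\|\le\alpha_n\|u\|+L\|y_n\|\to0$. □

**Remark 6.** Condition (C3) holds whenever $\alpha_n$ lies between two constant multiples of a positive sequence $\gamma_n$ with $\sup_n|1/\gamma_{n+1}-1/\gamma_n|<\infty$. This covers $\alpha_n=(n+1)^{-a}$ for $0<a\le1$, and Lions' condition $\alpha_{n+1}-\alpha_n=o(\alpha_{n+1}^2)$. The proof above shows that (C1) and (C3) imply (C2).

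For the one-step sequence, the theorem takes the following form.

**Theorem 7.** *Let $D$, $T$ and $\{\alpha_n\}$ be as in Theorem 5, with* (17) *replaced by $\varepsilon_n=o(\sqrt{\alpha_n})$. Then the sequence* (2) *converges strongly to the point of $F(T)$ nearest to $u$. In particular, this holds if $\alpha_n=(n+1)^{-a}$ with $0<a\le1$ and $k_n-1=o(n^{-a/2})$.*

*Proof.* Take $\beta_n=1$ in Theorem 5. In the particular case, $\sum_{j\le n}(k_j-1)=o(n^{1-a/2})$, so $\varepsilon_n=o(n^{-a/2})$. □

Our last theorem shows that the square-root condition is sharp.

**Theorem 8.** *Let $\gamma(s)=1/\log s$, or let $\gamma(s)=s^{-a/2}$ with $0<a\le1$. There are a closed ball $D$ in a separable Hilbert space, an asymptotically nonexpansive $T:D\to D$ with*
$$F(T)=\{0\},\qquad k_n-1=O(\gamma(\sqrt n)),$$
*a point $u\in D$, and parameters with $\alpha_n=\gamma(n)^2$ for all large $n$, such that for every $x_0\in D$ the sequence* (2) *satisfies*
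$$x_n\rightharpoonup0,\qquad\|x_n\|\to1,\qquad\|x_n-Tx_n\|\to0.$$
*For $\gamma(s)=1/\log s$, conditions* (C1) *and* (C3) *hold and $\varepsilon_n=O(\sqrt{\alpha_n})$. Hence $o(\sqrt{\alpha_n})$ cannot be replaced by $O(\sqrt{\alpha_n})$ in Theorem 7.*

*Proof.* We conjugate a linear contraction by a small Lipschitz perturbation of the identity. Write $\gamma_n=\gamma(n)$. The indices $n,i$ are at least $n_0$, which will be taken large. The constants $C$ now depend only on $\gamma$ and on the function $\phi$ below, and not on $n_0$.

On $H=L^2(0,\infty)$, let $(Uf)(s)=(1-1/s)f(s-1)$ for $s>1$, and $(Uf)(s)=0$ otherwise. Then $U^jf$ vanishes on $(0,j]$ and equals $(1-j/s)f(s-j)$ for $s>j$. Hence $F(U)=\{0\}$ and
$$\|U^jf\|\le\min\big\{\|f\|,\ \|sf(s)\|/j\big\}.\tag{22}$$

Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$, and put $\phi_{c,l}(s)=l^{-1/2}\phi((s-c)/l)$. Since $\|\phi-\phi(\cdot-t)\|/t\to\|\phi'\|>0$ as $t\downarrow0$, there is $\nu\in(0,1]$ with
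$$\|\phi_{c,l}-\phi_{c',l}\|\ge\nu\min\{1,|c-c'|/l\}.$$
Also $\|\phi_{c,l}-\phi_{c,l'}\|\le C|l'/l-1|$. Define
$$c_n=\frac{n(n-1)}4,\qquad l_n=\frac n{\gamma_n},\qquad\xi_n=\phi_{c_n,l_n}.$$
The $\xi_n$ are unit vectors tending weakly to $0$. We have $1/n\le\gamma_n^2$, and $|l_i/l_n-1|\le C|i-n|/n$ for $n/2\le i\le2n$. For $0\le j\le n$, the functions $U^j\xi_n$ and $\xi_{n+1}$ are supported in $(0,n^2]$, and
$$\|U^j\xi_n-\phi_{c_n+j,l_n}\|\le C/n.$$
Expand $\phi_{c,l_n}$ in $c$ about $c_{n+1}=c_n+n/2$. The linear term vanishes on averaging over $j$, so
$$\Big\|\operatorname*{av}_{j\le n}U^j\xi_n-\xi_{n+1}\Big\|\le C\gamma_n^2.\tag{23}$$

*Separation.* Put $\rho_i=\nu\gamma_i/200$. We claim that, for $0\le j\le n$,
$$\|U^j\xi_n-\xi_i\|\le\rho_n+\rho_i\quad\Longrightarrow\quad\delta:=\frac{|c_n+j-c_i|}n\le\frac1{40}.\tag{24}$$
Indeed, the distance is less than $1$, so the supports meet. Since $|c_i-c_n|\ge n|i-n|/4$, it follows that $|i-n|\le C/\gamma_n=o(n)$, and hence $\gamma_i\le2\gamma_n$. The preceding estimates give
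$$\nu\min\{1,\delta\gamma_n\}\le\frac{3\nu\gamma_n}{200}+\frac{C(1+|i-n|)}n.$$
The right side is less than $\nu$ for large $n_0$, so the minimum is $\delta\gamma_n$. As $|i-n|\le4(1+\delta)$, we get $\delta\le3/200+C(1+\delta)/(n\gamma_n)$. Since $n\gamma_n\to\infty$, (24) follows.

By (24) with $j=0$, the closed balls with centres $\xi_i$ and radii $\rho_i$ are pairwise disjoint. Put
$$\psi_i(y)=\big(1-\|y-\xi_i\|/\rho_i\big)_+,\qquad\pi_{ni}=\operatorname*{av}_{j\le n}\psi_i(U^j\xi_n).$$
By (24), $\pi_{ni}=0$ unless $n\le i\le n+2$, and $\sum_i\pi_{ni}\le3(n/20+1)/(n+1)\le\frac14$.

*The perturbation.* Put $u=\xi_{n_0}$ and
$$r_n=\gamma_n^2u+(1-\gamma_n^2)\operatorname*{av}_{j\le n}U^j\xi_n-\xi_{n+1}.$$
Consider the norms $\|f\|_n=\gamma_n^{-2}\big(\|f\|+n^{-2}\|sf(s)\|\big)$. By (23) and the bound on the supports, $\|r_n\|_{n+1}\le C$. Also $\|f\|_{n+1}\le2\|f\|_i$ for $n\le i\le n+2$. Therefore the system
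$$f_{n_0}=0,\qquad f_{n+1}=r_n+(1-\gamma_n^2)\sum_i\pi_{ni}f_i\tag{25}$$
is the fixed point equation of a $\frac12$-contraction for the complete norm $\sup_n\|f_n\|_n$. It has a solution with $\sup_n\|f_n\|_n\le C$.

Because the balls are disjoint, any map $y\mapsto\sum_i\psi_i(y)g_i$ has Lipschitz constant at most $2\sup_i\|g_i\|/\rho_i$. Thus $\Theta=\sum_i\psi_i(\cdot)f_i$ satisfies $\operatorname{Lip}\Theta\le C\gamma_{n_0}\le\frac12$. It follows that $\Lambda=I+\Theta$ is a bijection of $H$ with $\operatorname{Lip}\Lambda^{-1}\le2$. It fixes $0$ and every point outside $D=\{y:\|y\|\le2\}$. Hence
$$T=\Lambda U\Lambda^{-1}$$
maps $D$ into itself, $F(T)=\{0\}$, and $\operatorname{Lip}T^m\le3$ for all $m$.

Let $m\ge n_0^2$. We have $U^m\Lambda^{-1}=U^m-(U^m\Theta)\Lambda^{-1}$. Since $\gamma(s)$ decreases and $s^2\gamma(s)$ increases for $s\ge n_0$, (22) gives
$$\operatorname{Lip}(U^m\Lambda^{-1})\le1+C\sup_i\gamma_i\min\{1,i^2/m\}\le1+C\gamma(\sqrt m).$$
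Functions in the range of $U^m$ vanish on $(0,m]$. So $\psi_i=0$ on this range whenever $i^2\le m$, and the restriction of $\Lambda$ to the range has Lipschitz constant at most $1+C\gamma(\sqrt m)$. Consequently $\operatorname{Lip}T^m\le1+C\gamma(\sqrt m)$.

*The iterates.* Take $\alpha_n=1$ for $n<n_0$ and $\alpha_n=\gamma_n^2$ for $n\ge n_0$. Then $x_{n_0}=u=\Lambda\xi_{n_0}$. If $x_n=\Lambda\xi_n$, then
$$A_nx_n=\operatorname*{av}_{j\le n}\Lambda U^j\xi_n=\operatorname*{av}_{j\le n}U^j\xi_n+\sum_i\pi_{ni}f_i,$$
and (25) yields $x_{n+1}=\xi_{n+1}+f_{n+1}=\Lambda\xi_{n+1}$. Thus $\|x_n-\xi_n\|\le C\gamma_n^2\to0$, which gives $x_n\rightharpoonup0$ and $\|x_n\|\to1$. Also $\|x_n-Tx_n\|\le\frac32\|\xi_n-U\xi_n\|\to0$.

If $\gamma(s)=1/\log s$, then $k_n-1=O(1/\log n)$, and so $\varepsilon_n=O(1/\log n)=O(\sqrt{\alpha_n})$. □

**Remark 9.** In Hilbert spaces and under (C1) and (C3), Theorem 5 improves Theorem 6 of [1]. The assumptions on the implicit sequence, on $\|x_n-Tx_n\|$ and on boundedness are removed. The summability condition, which admits only nonexpansive mappings, is replaced by (17). The sequence $\{\beta_n\}$ is unrestricted when $\varepsilon_n=o(\alpha_n)$.

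**Remark 10.** For $\alpha_n=1/(n+1)$, Theorem 7 admits every $k_n=1+o(n^{-1/2})$, whereas (3) requires $\sum_n(k_n-1)\le\frac12$. For $\alpha_n=(n+1)^{-a}$ and $k_n=1+n^{-p}$, condition (3) fails when $p<a$, while Theorem 7 applies to every $p>a/2$.

**Remark 11.** Our proofs use the inner product and (C3), so the Banach space statements of [1] and [7] are not special cases of Theorem 5. The sharpness in Theorem 8 concerns the whole class of admissible $\{\alpha_n\}$. For the particular rate $\alpha_n\sim n^{-a}$, Theorems 7 and 8 place the critical decay exponent of $k_n-1$ between $a/4$ and $a/2$, and we have not determined it. We also do not know whether the term $1-\beta_n$ can be omitted from (17).
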